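# How Powerful is Adversarial Graph Signal Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutions suppress feature noise by smoothing over a graph, and the graph itself may be wrong. Adversarial graph signal denoising (AGSD) addresses this by smoothing against the worst Laplacian in a Frobenius ball. We determine how much protection AGSD gives and how much is possible. Consider $d$-dimensional features on a large, well-connected graph with more than $d$ low frequencies, with constant noise and a constant perturbation budget. Then every linear filter has constant worst-case error per entry, and so does the untruncated form of the published approximation to AGSD. The exact AGSD solution followed by a linear layer has error $\Theta(d^{-1/3})$, and no tuning improves this. The best error of any method is $\Theta(d^{-1/2})$. All three rates are cases of one law: training against a Schatten-$p$ adversary gives error $\Theta(d^{-1/(p+1)})$. The optimal case $p=1$ is computed by clipping singular values between propagation steps. We also determine the minimax error on every graph up to absolute constants.

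## 1 Introduction

Feature aggregation in many Graph Neural Networks (GNNs) approximately solves the graph signal denoising (GSD) problem (Ma et al., 2021):

$$\min_F\ \|F-X\|_F^2+\lambda\operatorname{tr}(F^\top LF).\tag{1}$$

Here $L$ is the normalized Laplacian, and $X=X^*+\eta\in\mathbb R^{n\times d}$ is a noisy copy of the clean features $X^*$. Liu et al. (2022) expand the solution into a Neumann Graph Convolution (NGC) and measure its denoising effect by a high-order graph connectivity factor.

Their concern that small changes of $L$ can destabilize (1) leads them to AGSD, which replaces the trace by its maximum over a Frobenius ball around $L$. An approximate solution gives their robust convolution, RNGC, later developed into Graph Adversarial Diffusion Convolution (Liu et al., 2024). The evidence for robustness in both papers is empirical. We therefore ask:

<p align="center"><i>How much does AGSD gain when the Laplacian is perturbed, and how much could any method gain?</i></p>

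The answer depends on the feature dimension $d$. With unit noise and unit perturbation budget, the worst-case errors per entry on the graphs of Corollary 1 are as follows.

| Method | Error |
|---|---|
| Best linear estimator | $\Theta(1)$ |
| GSD or untruncated RNGC, with the best linear layer | $\Theta(1)$ |
| Exact AGSD, with the best parameters and linear layer | $\Theta(d^{-1/3})$ |
| AGSD with a Schatten-$p$ ball, tuned in the same way | $\Theta(d^{-1/(p+1)})$ |
| Best estimator of any kind | $\Theta(d^{-1/2})$ |

The min-max formulation thus gains a polynomial factor, and the approximation behind RNGC loses all of it. The Frobenius ball is also the wrong one to train against. Although the actual perturbation is bounded in Frobenius norm, the nuclear norm is the only Schatten norm that gives the optimal rate.

We prove an upper bound on every graph (Theorem 1) and a matching lower bound that holds for all parameters and output layers at once (Theorem 2). We then give the minimax rate on every graph (Theorem 3) and an architecture for the optimal case (Theorem 4). Section 5 realizes the lower bound of Theorem 2 by rewiring an unweighted graph with $\pm1$ features.

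**Notations.** For an undirected graph on $n$ nodes, let $\widetilde A$ and $\widetilde D$ be the adjacency and degree matrices after adding self-loops. Put $\mathcal A=\widetilde D^{-1/2}\widetilde A\widetilde D^{-1/2}$ and $L=I-\mathcal A$. The eigenvalues of $L$ are $0=\gamma_1\le\dots\le\gamma_n\le2$, with orthonormal eigenvectors $u_i$. We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|$ for the operator or Euclidean norm. Throughout, $2\le d\le n$, $\delta_p=d^{-1/(p+1)}$ with $\delta_\infty=1$, and

$$\operatorname{err}(Z)=\|Z-X^*\|_F^2/(nd).$$

## 2 A Unifying Framework: AGSD as a Filter Bank

**A General Adversary.** For $p\in[1,\infty]$, $\lambda>0$ and $\rho\ge0$, define $\mathrm{AGSD}_p$ by

$$\min_F\ \|F-X\|_F^2+\lambda\max_{\|L'-L\|_p\le\rho}\operatorname{tr}(F^\top L'F).\tag{2}$$

The problem of Liu et al. is the case $p=2$. The case $p=\infty$ is GSD up to rescaling.

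**Lemma 1.** *Let $X\ne0$. Problem (2) has a unique minimizer $F$, and there is a $d\times d$ matrix $M\succeq0$ with $\|M\|_p=\rho$ such that*

$$F+\lambda LF+\lambda FM=X.\tag{3}$$

*The matrices $M$ and $F^\top F$ have a common orthonormal eigenbasis $v_1,\dots,v_d$, with eigenvalues $m_1\ge\dots\ge m_d$ and $f_1^2\ge\dots\ge f_d^2$. If $p=\infty$, we may take $M=\rho I$. If $p<\infty$ and $\rho>0$, then*

$$f_k/f_1=(m_k/m_1)^{(p-1)/2}.\tag{4}$$

*Equation (4) holds for all $k$ when $p>1$, and for all $k$ with $m_k>0$ when $p=1$.*

Define the *canonical output* $\widehat X=F(I+\lambda M)=X-\lambda LF$. It is $F$ followed by a linear layer that needs no training. By (3),

$$\widehat Xv_k=\nu_k(L+\nu_kI)^{-1}Xv_k,\qquad \nu_k=1/\lambda+m_k.\tag{5}$$

So AGSD applies GSD to each channel $v_k$ separately, and it smooths the strong channels *less*. This protects them from errors in $L$ at the price of letting more noise through. We will see that $\|F\|$ controls the damage from errors in $L$, while $\|M\|_F$ controls the extra noise. The next lemma bounds their product.

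**Lemma 2.** $\lambda\|M\|_F\,\|F\|\le\delta_p\sqrt d\,\|X\|_F$.

Both lemmas are proved in Appendix A.

**Definition 1 (Calibrated Radius).** The radius $\rho$ is *calibrated* if $\lambda\|M\|_F\le\sqrt d$ and $\|F\|\le\delta_p\|X\|_F$.

By Lemma 2, equality in either condition implies the other condition. For $p=2$, the fixed radius $\rho=\sqrt d/\lambda$ is therefore calibrated. For general $p$, take the smallest $\rho\ge0$ with $\|F\|\le\delta_p\|X\|_F$. It exists because $F$ is continuous in $\rho$ and $\lambda\rho\|F\|^2\le\|X\|_F^2$. At this radius either $M=0$ or equality holds, so it is calibrated.

**Remark 1 (The RNGC approximation).** Liu et al. replace $F$ by $X$ in the worst-case perturbation. RNGC is then a truncated Neumann series for the left side of the identity

$$(I+\lambda L+\alpha XX^\top)^{-1}X=RX\,(I+\alpha X^\top RX)^{-1},\tag{6}$$

where $R=(I+\lambda L)^{-1}$ and $\alpha=\lambda\rho/\|XX^\top\|_F$. The identity follows from $(R^{-1}+\alpha XX^\top)RX=X(I+\alpha X^\top RX)$. Hence untruncated RNGC is GSD followed by an invertible linear layer.

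**Connectivity Factor.** We use

$$\tau(\lambda)=\|(I+\lambda L)^{-1}\|_F^2=\sum_i(1+\lambda\gamma_i)^{-2}\in[1,n].$$

This is the average over nodes of the factors $\tau_i$ of Liu et al., at infinite depth and with symmetric normalization.

## 3 Main Theory

We first specify the noise and the perturbation.

**Assumption 1.** The entries of $\eta$ are independent $N(0,\sigma^2)$ with $0<\sigma\le1$, and $\|X^*\|_F^2\le nd$.

**Assumption 2.** There is a fixed unknown matrix $L^*\succeq0$ with $\|L^*-L\|_F\le\varepsilon$, where $0<\varepsilon\le1$.

We regard $L^*$ as the correct Laplacian. As in the virtual perturbation model of Liu et al., it need not come from a graph. The actual budget $\varepsilon$ and the training radius $\rho$ are separate parameters.

Let $\mathcal X$ be the set of all $X^*$ with $\|X^*\|_F^2\le nd$ and $\operatorname{tr}(X^{*\top}L^*X^*)=0$ for some such $L^*$. The *worst-case error* of an estimator is the supremum of $\mathbb E\operatorname{err}$ over $\mathcal X$. Put

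$$\omega=\min\{\varepsilon,\sigma\},\qquad \psi_p=\min\{\varepsilon^2,\ \varepsilon\sigma\delta_p,\ \sigma^2\}.$$

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, on every graph, the canonical output of $\mathrm{AGSD}_p$ with a calibrated radius satisfies*

$$\mathbb E\operatorname{err}(\widehat X)\le\frac{\lambda\operatorname{tr}(X^{*\top}L^*X^*)}{nd}+32\sigma^2\,\frac{\tau(\lambda)+d}{n}+40\lambda^2(\varepsilon\delta_p)^2.\tag{7}$$

The proof is in Appendix B.

**Remark 2 (Effect of adversarial training).** Apart from $\sigma^2d/n$, the first two terms are the usual bias and variance bounds for GSD. The perturbation enters only through $\varepsilon\delta_p$. AGSD shrinks the effective budget from $\varepsilon$ to $\varepsilon d^{-1/3}$, and the nuclear-norm version shrinks it to $\varepsilon d^{-1/2}$.

For the lower bound, the graph must be large and must support $d+1$ independent smooth signals.

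**Assumption 3.** The graph has an edge, and $\max\{d/n,\gamma_{d+1}\}\le c_0\omega^2/d$ for a sufficiently small absolute constant $c_0$.

**Theorem 2 (Lower bound for AGSD).** *Under Assumptions 1 and 3, there is $X^*\in\mathcal X$ with the following property. With probability at least $1-e^{-d}$, simultaneously for all $p\in[1,\infty]$, $\lambda>0$, $\rho\ge0$ and $W\in\mathbb R^{d\times d}$, the minimizer $F$ of (2) satisfies*

$$\operatorname{err}(FW)\ge c\,\psi_p,$$

*where $c>0$ is absolute. On the same event, GSD and untruncated RNGC have error at least $c\,\omega^2$ after any linear layer.*

The proof is in Appendix C. The parameters and $W$ may be chosen with knowledge of $X^*$ and $\eta$, so the bound covers every training procedure. The example has one strong channel and $d-1$ weak ones. The problem (2) cannot separate their cutoffs $\nu_k$ by more than a factor $O(1/\delta_p)$.

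We next consider arbitrary estimators. With the convention $\varepsilon^2/0=\infty$, define

$$\Psi=\max_{\substack{1\le r\le d,\ 1\le m\le n\\ r\gamma_r^2\le\varepsilon^2}}\ \min\left\{1,\ \frac{\sigma^2r\max\{m,d\}}{nd},\ \frac{\varepsilon^2}{r\gamma_m^2}\right\}.\tag{8}$$

The pair $(r,m)$ describes a perturbation that spreads $r$ smooth channels over the lowest $m$ frequencies.

**Theorem 3 (Minimax rate).** *Under Assumption 1, the following hold on every graph.*

1. *Every estimator has worst-case error at least $\Psi/51$.*
2. *Singular value thresholding in dyadic frequency bands has worst-case error $O(\Psi)$, with an absolute constant. It does not need to know $\varepsilon$.*
3. *Every estimator that is linear in $X$ has worst-case error at least $\omega^2/36$.*

The proof is in Appendix D. Together, the three theorems give the table in Section 1.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, and $\tau(\lambda)\le K(d+n/\lambda^2)$ for all $\lambda>0$. If $\varepsilon\ge\sigma\delta_p$, the best worst-case error of $\mathrm{AGSD}_p$ followed by a linear layer is $\Theta_K(\psi_p)$. If $\varepsilon\ge\sigma\delta_1$, the best worst-case error of any estimator is $\Theta_K(\psi_1)$.*

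*Proof.* Assumption 3 gives $\sigma^2d/n\le\psi_p$. In (7), take $\lambda=\sigma$ if $\psi_p=\sigma^2$, and $\lambda^2=\sigma/(\varepsilon\delta_p)$ otherwise. This gives the upper bounds. Theorem 2 gives the first lower bound. For the second, every $r\le d$ is allowed in (8). Taking $m=n$ and $r=\min\{d,\lceil\varepsilon\sqrt d/\sigma\rceil\}$ gives $\Psi\ge\psi_1/8$. ∎

The corollary covers large clustered graphs with between $d+1$ and $2d$ sufficiently small eigenvalues followed by a constant gap. It also covers connected graphs of bounded degree. A $D$-dimensional torus has $\gamma_i\asymp(i/n)^{2/D}$ for $i\ge2$, so all sufficiently large tori with fixed $D\ge5$ qualify.

**Case Study: Graph Structure under Perturbation.** Take $\varepsilon=\sigma=1$ and let $n$ be large in terms of $d$. We evaluate (8) on the four graph families in the case study of Liu et al.

- For isolated nodes, $L=0$ and $\Psi=1$.
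- For the star and the complete graph, $\gamma_2\ge1/2$ forces $r\le4$, so $\Psi\asymp1/d$.
- For the ring, put $x=m/n$. We must maximize $\min\{rx/d,\,1/(rx^4)\}$, which is at most $(rx/d)^{4/5}(rx^4)^{-1/5}\le d^{-1/5}$. Equality holds at $r=d$ and $x=d^{-1/5}$, so $\Psi\asymp d^{-1/5}$.

On every graph, the pair $(1,n)$ gives

$$\Psi\ge\min\{\sigma^2/d,\ \varepsilon^2/4\}.\tag{9}$$

Under a fixed perturbation budget, graph size and connectivity alone therefore cannot drive the error to zero.

## 4 Clipped Neumann Graph Convolution

### 4.1 The Architecture

Let $\operatorname{clip}_\kappa$ replace each singular value $s$ of a matrix by $\min\{s,\kappa\}$. With $\kappa=\|X\|_F/\sqrt d$ and $F^{(0)}=0$, define

$$F^{(s+1)}=\operatorname{clip}_\kappa\!\left(\frac{X+\lambda\mathcal AF^{(s)}}{1+\lambda}\right),\qquad \widehat X^{(S)}=X-\lambda LF^{(S)}.\tag{10}$$

Without clipping, the recursion produces the Neumann series of NGC. Clipping adds no tuning parameter.

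### 4.2 Convergence and Optimality

**Theorem 4.** *The iterates $F^{(s)}$ converge to the solution of $\mathrm{AGSD}_1$ for a calibrated radius. Its canonical output $\widehat X$ satisfies*

$$\|\widehat X^{(S)}-\widehat X\|_F\le2\lambda\left(\frac{\lambda}{1+\lambda}\right)^S\|X\|_F.$$

*Suppose also that Assumption 1 holds and $\varepsilon\ge\sigma/\sqrt d$. For a suitable $\lambda$, the worst-case error of $\widehat X$ is $O_K(\Psi)$ on the graphs of Corollary 1. It is $O(\Psi\log d)$ on every graph with $d\gamma_d^2\le\varepsilon^2$.*

The proof is in Appendix E.

**Scalability.** A layer needs one sparse multiplication and one thin singular value decomposition, which take $O(|\mathcal E|d+nd^2)$ operations on a graph with $|\mathcal E|$ edges. No dense $n\times n$ matrix is formed. The convergence ratio $\lambda/(1+\lambda)$ is the same as that of NGC.

## 5 An Explicit Graph Structure Attack

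The lower bound of Theorem 2 also holds for an actual change of edges. Let $\varepsilon=\sigma=1$, let $d$ be a power of two, and let $n\ge d^2/c_0$ be a multiple of $160d$.

**Graph and Features.** The correct graph consists of two large cliques with $n/4$ nodes each and $d$ small cliques with $n/(2d)$ nodes each. Nodes in the two large cliques have features $(1,\dots,1)$ and $(-1,\dots,-1)$, respectively. Nodes in the $j$-th small clique have the $j$-th row of a $d\times d$ Hadamard matrix as features. The Laplacian $L^*$ of this graph satisfies $L^*X^*=0$.

**Attack.** Exchange $n/160$ nodes of the first large clique with $n/160$ nodes of the second, keeping all features. Let $L$ be the new Laplacian. No degree or eigenvalue changes.

**Result.** Let $u^*$ and $u$ be the normalized differences of the two large clique indicators before and after the attack. Then

$$u^*=\cos\theta\,u+\sin\theta\,z,\qquad\cos\theta=19/20,$$

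where $z$ is a unit vector with $Lz=z$. In particular, $1/4\le\sin\theta\le1/3$ and $\|L-L^*\|_F=\sqrt2\sin\theta<1/2$.

The features have the form (13) used in Appendix C, with $v=\mathbf 1/\sqrt d$ and $LU=0$. Also $\tau(\lambda)\le d+2+n/\lambda^2$. By Theorems 1 and 2, optimally tuned $\mathrm{AGSD}_p$ with a linear layer has expected error $\Theta(d^{-1/(p+1)})$ on this one instance, for every $p$.

Here $L$ is a projection, so NGC of any depth $S\ge1$ is a multiple of a GSD filter. It therefore has error $\Omega(1)$ after any linear layer, as does untruncated RNGC.

## 6 Related Work

**Denoising and Robustness in GNNs.** NT and Maehara (2019) and Ma et al. (2021) interpret aggregation as low-pass filtering and as GSD. AGSD and its closed-form inner maximizer for $p=2$ are due to Liu et al. (2022). Liu et al. (2024) support the substitution of $X$ for $F$ by a numerical residual on Cora. Neither paper bounds the estimation error under a perturbed Laplacian, and we do not use their noise bounds.

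Gama et al. (2020) bound how much the output of a given GNN changes under a graph perturbation. Jin et al. (2020) learn a corrected graph. Laha et al. (2026) separate attention from convolution on random geometric graphs with random spurious edges. We know of no earlier sharp rates for AGSD or for its uncertainty set.

**Minimax Estimation.** Sadhanala et al. (2016) give minimax rates for graph smoothing with a known Laplacian. Chen et al. (2015) combine smoothness and low-rank penalties for matrices of graph signals.

Several of our tools are classical. The link between robustness and regularization appears in El Ghaoui and Lebret (1997). Theorem 3 uses Assouad's hypercube method, a second-moment argument in the style of Donoho et al. (1990), and a thresholding inequality of the kind proved by Koltchinskii et al. (2011). Thresholding by blocks is standard in wavelet estimation (Cai, 1999).

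## 7 Conclusion

Exact AGSD resists Laplacian perturbations by smoothing strong channels less. On the graphs of Corollary 1, with constant noise and budget, this gives exactly the rate $d^{-1/3}$. Singular value clipping improves the rate to $d^{-1/2}$, which no method can beat.

Our results concern reconstruction error, and the constants are not optimized. Theorem 2 does not cover nonlinear output layers, finite truncations of RNGC, or its edge-masked variants. The lower bounds of Theorem 3 use virtual perturbations. We leave open the minimax rate when $L^*$ must be the Laplacian of a graph.

## References

- T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 1999.
- S. Chen, A. Sandryhaila, J. Moura, J. Kovačević. Signal recovery on graphs: variation minimization. *IEEE Trans. Signal Process.*, 2015.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
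- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
- L. El Ghaoui, H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.*, 1997.
- F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- W. Jin, Y. Ma, X. Liu, X. Tang, S. Wang, J. Tang. Graph structure learning for robust graph neural networks. *KDD*, 2020.
- V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
- S. Laha, S. Liu, M. Austern. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239, 2026.
- S. Liu, R. Ying, H. Dong, L. Lin, J. Chen, D. Wu. How powerful is implicit denoising in graph neural networks. arXiv:2209.14514, 2022.
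- S. Liu, J. Chen, T. Fu, L. Lin, M. Zitnik, D. Wu. Graph adversarial diffusion convolution. *ICML*, 2024.
- Y. Ma, X. Liu, T. Zhao, Y. Liu, J. Tang, N. Shah. A unified view on graph neural networks as graph signal denoising. *CIKM*, 2021.
- H. NT, T. Maehara. Revisiting graph neural networks: all we have is low-pass filters. arXiv:1905.09550, 2019.
- V. Sadhanala, Y.-X. Wang, R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*, 2016.

## A Preliminaries and Proofs of Lemmas 1 and 2

We use three standard facts about an $a\times b$ matrix $Z$ with independent standard Gaussian entries (Davidson and Szarek, 2001; Halko et al., 2011). Here $t\ge0$.

- **(G1)** We have $\mathbb P(\|Z\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a\ge b$, then also $\mathbb P(s_{\min}(Z)<\sqrt a-\sqrt b-t)\le e^{-t^2/2}$.
- **(G2)** For a fixed matrix $R$, we have $\mathbb E\|RZ\|\le\|R\|_F+\sqrt b\,\|R\|$.
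- **(G3)** A 1-Lipschitz function of $Z$ has variance at most 1. It exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

We also need a description of $\mathcal X$.

**Lemma A.1.** *Let $\|X^*\|_F^2\le nd$, and let $\Pi$ project onto the column space of $X^*$. If $X^*\in\mathcal X$, then $\|L\Pi\|_F\le\varepsilon$. If $\|L\Pi\|_F^2\le\varepsilon^2/2$, then $X^*\in\mathcal X$.*

*Proof.* If $X^*\in\mathcal X$, then $L^*\Pi=0$, so $L\Pi=(L-L^*)\Pi$. Conversely, take $L^*=(I-\Pi)L(I-\Pi)$. Then $L-L^*=L\Pi+\Pi L(I-\Pi)$ is a sum of two orthogonal terms, each of Frobenius norm at most $\|L\Pi\|_F$. ∎

**Proof of Lemma 1.** Let $1/p+1/q=1$. The matrices $FF^\top$ and $F^\top F$ have the same nonzero eigenvalues. By Schatten duality, the inner maximum in (2) is therefore $\operatorname{tr}(F^\top LF)$ plus

$$\rho\|F^\top F\|_q=\max\{\operatorname{tr}(FMF^\top):M\succeq0,\ \|M\|_p\le\rho\}.\tag{11}$$

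This is a maximum of convex quadratics, so the objective is strongly convex. By Danskin's theorem, the subdifferential of (11) consists of the matrices $2FM$ with $M$ a maximizer. Hence $F$ is optimal if and only if (3) holds for some maximizer $M$. In particular, $F\ne0$.

If $\rho=0$, then $M=0$. If $p=\infty$, then (11) equals $\rho\|F\|_F^2$, and $M=\rho I$ works. If $1<p<\infty$, equality in Hölder's inequality makes $M$ proportional to $(F^\top F)^{1/(p-1)}$, with $\|M\|_p=\rho$. If $p=1$, then $M$ has trace $\rho$ and is supported on the top eigenspace of $F^\top F$. The claims follow in each case. ∎

**Proof of Lemma 2.** Assume $\rho>0$ and put $a_k=m_kf_k$. By (5), $\lambda a_k\le\|\widehat Xv_k\|\le\|Xv_k\|$. Thus $\lambda^2\sum_ka_k^2\le\|X\|_F^2$.

If $p=\infty$, then $\|M\|_F\|F\|=\sqrt d\,a_1$, which proves the claim. Otherwise put $\beta=2/(p+1)\le1$. Equation (4) gives $m_k/m_1=(a_k/a_1)^\beta$ for all $k$. By concavity,

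$$\|F\|^2\|M\|_F^2=a_1^{2(1-\beta)}\sum_ka_k^{2\beta}\le a_1^{2(1-\beta)}d^{1-\beta}\Big(\sum_ka_k^2\Big)^\beta\le d\,\delta_p^2\sum_ka_k^2.\qquad∎$$

## B Proof of Theorem 1

Put $\Delta=L-L^*$, $R^*=(I+\lambda L^*)^{-1}$ and $R_k=\nu_k(L^*+\nu_kI)^{-1}$. Substituting $L=L^*+\Delta$ in (3) gives $\widehat Xv_k=R_k(X-\lambda\Delta F)v_k$. Therefore

$$(\widehat X-X^*)v_k=-(I-R_k)X^*v_k+R_k\eta v_k-\lambda R_k\Delta Fv_k.$$

The matrices $R_k$ and $R^*$ commute. They satisfy $R^*\preceq R_k\preceq I$ and $R_k\preceq(1+\lambda m_k)R^*$. Bounding the three terms separately, and then using calibration, gives

$$\begin{aligned}\|\widehat X-X^*\|_F&\le\|(I-R^*)X^*\|_F+\|R^*\eta(I+\lambda M)\|_F+\lambda\|\Delta F\|_F\\&\le\|(I-R^*)X^*\|_F+\|R^*\eta\|_F+\sqrt d\,\|R^*\eta\|+\lambda\varepsilon\delta_p\|X\|_F.\end{aligned}\tag{12}$$

This inequality is deterministic, so the dependence of $M$ on $\eta$ causes no difficulty.

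Let $\tau^*=\|R^*\|_F^2$. We bound the squares of the four terms.

- Since $(x/(1+x))^2\le x/4$ for $x\ge0$, we have $\|(I-R^*)X^*\|_F^2\le\frac\lambda4\operatorname{tr}(X^{*\top}L^*X^*)$.
- We have $\mathbb E\|R^*\eta\|_F^2=\sigma^2d\tau^*$.
- By (G2) and (G3), $\mathbb E\|R^*\eta\|^2\le\sigma^2[(\sqrt{\tau^*}+\sqrt d)^2+1]\le3\sigma^2(\tau^*+d)$.
- We have $\mathbb E\|X\|_F^2\le2nd$.

Squaring (12) now gives

$$\mathbb E\operatorname{err}(\widehat X)\le\frac{\lambda\operatorname{tr}(X^{*\top}L^*X^*)}{nd}+\frac{\sigma^2(16\tau^*+12d)}n+8\lambda^2\varepsilon^2\delta_p^2.$$

With $R=(I+\lambda L)^{-1}$, the identity $R^*-R=\lambda R^*\Delta R$ yields $\tau^*\le2\tau(\lambda)+2\lambda^2\varepsilon^2$. Since $\sigma^2/n\le1/d\le\delta_p^2$, inequality (7) follows. ∎

## C Proof of Theorem 2

Put $\nu_0=\omega\sqrt{c_0/d}$. Assumption 3 says that $d/n\le\nu_0^2$ and $\gamma_{d+1}\le\nu_0^2$. Also $\nu_0^2\le c_0\psi_p$ for every $p$. The value $c_0=10^{-9}$ suffices below.

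**The example.** Let $u$ and the columns of $U\in\mathbb R^{n\times d}$ be orthonormal eigenvectors of $L$ with eigenvalues at most $\nu_0^2$. The graph has an edge, so some diagonal entry of $L$ is at least $1/2$. Hence there is a unit eigenvector $z$ with eigenvalue $\gamma\ge1/2$.

Take any unit vector $v\in\mathbb R^d$ and any acute angle $\theta$ with $\varepsilon/4\le\sin\theta\le\varepsilon/3$. Set

$$X^*=\sqrt{nd/2}\,(\cos\theta\,u+\sin\theta\,z)\,v^\top+\sqrt{n/2}\,U.\tag{13}$$

Then $\|X^*\|_F^2=nd$ and $\|L\Pi\|_F^2\le(d+1)\nu_0^4+4\varepsilon^2/9\le\varepsilon^2/2$. By Lemma A.1, $X^*\in\mathcal X$. Note also that $\|z^\top X^*\|\ge\varepsilon\sqrt{nd}/6$.

**The noise event.** Let $P$ project onto the span of $u$ and $U$, and put $Q=I-P-zz^\top$. Both projections commute with $L$. By (G1) and (G3), with probability at least $1-2e^{-n/32}-e^{-9d^2/2}\ge1-e^{-d}$,

$$\|\eta\|\le2\sqrt n,\qquad s_{\min}(Q\eta)\ge\sigma\sqrt n/2,\qquad\|(I-Q)\eta\|_F\le5d\le5\nu_0\sqrt{nd}.$$

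The rest of the proof is deterministic on this event. We have $\|X\|_F\le3\sqrt{nd}$ and $s_{\min}(U^\top X)\ge\sqrt n/2$.

Put $g_k=\lambda f_k=\|(L+\nu_kI)^{-1}Xv_k\|$. Projecting onto $U$ gives

$$g_1\ge\dots\ge g_d\ge\frac{\sqrt n}{2(\nu_d+\nu_0^2)}.\tag{14}$$

### C.1 The Case $\nu_d\le\nu_0$

Let $\Pi_F$ project onto the column space of $F$. The vectors $Fv_k$ are orthogonal, and $g_k\ge\sqrt n/(4\nu_0)$ by (14). Hence

$$\|\Pi_Fz\|^2=\sum_k\frac{(z^\top Xv_k)^2}{(\gamma+\nu_k)^2g_k^2}\le\frac{64\nu_0^2}{n}\|X\|_F^2\le576\,c_0\omega^2.$$

For every $W$, it follows that

$$\|FW-X^*\|_F\ge\|z^\top(I-\Pi_F)X^*\|\ge\big(\varepsilon/6-24\sqrt{c_0}\,\omega\big)\sqrt{nd}\ge\varepsilon\sqrt{nd}/8.$$

Since $\psi_p\le\varepsilon^2$, this case is complete.

### C.2 The Case $\nu_d>\nu_0$

By (5), $\|P(\widehat X-X)\|_F\le\nu_0\|X\|_F$. The matrix $E=P(\widehat X-X^*)$ therefore satisfies

$$\|E\|_F\le8\nu_0\sqrt{nd}\le\sqrt n/5.\tag{15}$$

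**Step 1: the cutoffs cannot be far apart.** We claim that

$$\nu_1/\nu_d\le12/\delta_p.\tag{16}$$

If $p=\infty$ or $\rho=0$, all cutoffs are equal. Otherwise we have $g_d/g_1\le(\nu_d/\nu_1)^{(p-1)/2}$. For $p=1$, this is the ordering in (14). For $p>1$, it follows from (4) and $m_d/m_1\le\nu_d/\nu_1$.

By (5) and (14), $\nu_1g_1\le\|X\|_F\le3\sqrt{nd}$ and $\nu_dg_d\ge\sqrt n/4$. Thus

$$(\nu_1/\nu_d)^{(p+1)/2}\le\frac{\nu_1g_1}{\nu_dg_d}\le12\sqrt d,$$

which gives (16).

**Step 2: the canonical output has large error.** Since $QX^*=0$, equation (5) gives

$$\|Q(\widehat X-X^*)\|_F\ge\frac{\nu_d}{\nu_d+2}\cdot\frac{\sigma\sqrt{nd}}2.$$

In the direction $z$, we have

$$z^\top(\widehat X-X^*)v_k=-\frac{\gamma}{\gamma+\nu_k}z^\top X^*v_k+\frac{\nu_k}{\gamma+\nu_k}z^\top\eta v_k.$$

Using $\gamma\ge1/2$ and the bounds on $\|z^\top X^*\|$ and $\|(I-Q)\eta\|_F$, we obtain

$$\sqrt{\operatorname{err}(\widehat X)}+5\nu_0\ge\max\left\{\frac{\sigma\nu_d}{2(\nu_d+2)},\ \frac{\varepsilon}{6(1+2\nu_1)}\right\}.$$

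If $\nu_d\ge1$, the maximum is at least $\sigma/6$. If $\nu_1\le1$, it is at least $\varepsilon/18$. Otherwise it is at least the geometric mean of the two terms, which is at least $\sqrt{\varepsilon\sigma\nu_d/(108\nu_1)}$. By (16), in all three cases

$$\sqrt{\operatorname{err}(\widehat X)}\ge\sqrt{\psi_p}/36-5\nu_0.\tag{17}$$

**Step 3: the low frequencies control the whole output.** We show that

$$\|\widehat Xw\|\le48\,\|P\widehat Xw\|\qquad\text{for all }w\in\mathbb R^d.\tag{18}$$

Put $b=\widehat X^\top u=\sqrt{nd/2}\cos\theta\,v+E^\top u$. Since $U^\top\widehat X=\sqrt{n/2}\,I+U^\top E$, inequality (15) gives

$$\|P\widehat Xw\|^2\ge\langle b,w\rangle^2+\tfrac n4\|w\|^2.\tag{19}$$

Using (15) and $\cos^2\theta\ge8/9$, we also have

$$\|Xw\|\le\sqrt{nd/2}\,|\langle v,w\rangle|+\big(\sqrt{n/2}+2\sqrt n\big)\|w\|\le\frac{|\langle b,w\rangle|}{\cos\theta}+3\sqrt n\,\|w\|.$$

Let $y_k=\widehat Xv_k$ and $b_k=\langle b,v_k\rangle=\langle u,y_k\rangle$. The inequality $(x+y)^2\le\frac43x^2+4y^2$ now gives

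$$\|y_k\|^2\le\|Xv_k\|^2\le\tfrac32b_k^2+36n.$$

The vectors $y_k$ are nonzero and orthogonal. Bessel's inequality for $u$ yields

$$\sum_k\frac{b_k^2}{\frac32b_k^2+36n}\le1.\tag{20}$$

Let $j$ maximize $|b_j|$. For $k\ne j$, the $k$-th term of (20) is at most $1/2$. Hence $b_k^2\le72n$, and both its denominator and $\|y_k\|^2$ are at most $144n$. Applying (20) again gives $\sum_{k\ne j}b_k^2\le144n$.

For $w=\sum_kw_kv_k$, it follows that $b_j^2w_j^2\le2\langle b,w\rangle^2+288n\|w\|^2$. Therefore

$$\|\widehat Xw\|^2=\sum_kw_k^2\|y_k\|^2\le\tfrac32b_j^2w_j^2+144n\|w\|^2\le3\langle b,w\rangle^2+576n\|w\|^2.$$

Comparing with (19) proves (18).

**Step 4: no linear layer removes the error.** Write $FW=\widehat XW'$, where $W'=(I+\lambda M)^{-1}W$. Applying (18) to the columns of $W'-I$ gives

$$\|FW-\widehat X\|_F\le48\|P(FW-\widehat X)\|_F\le48\big(\|FW-X^*\|_F+\|E\|_F\big).$$

Thus $\|\widehat X-X^*\|_F\le49\|FW-X^*\|_F+48\|E\|_F$. By (15) and (17),

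$$49\sqrt{\operatorname{err}(FW)}\ge\sqrt{\psi_p}/36-389\nu_0\ge\sqrt{\psi_p}/72.$$

This proves the bound for $\mathrm{AGSD}_p$. GSD is the case $p=\infty$, $\rho=0$, and $\psi_\infty=\omega^2$. The claim for untruncated RNGC then follows from (6). ∎

## D Proof of Theorem 3

### D.1 The Lower Bound for All Estimators

Let $(r,m)$ attain (8), and put $h=\lceil r/4\rceil$. Since $\gamma_1=0$,

$$\sum_{i\le h}\gamma_i^2\le(h-1)\gamma_r^2\le\varepsilon^2/4.$$

Let $\xi_{ij}$ be independent uniform signs, and let $e_j$ be the standard basis of $\mathbb R^d$. In each case below, choose $\beta$ so that the random part of $X^*$ has squared Frobenius norm $nd\Psi/8$.

If $m<2d$, take

$$X^*=\beta\sum_{i\le h}\sum_{j\le d}\xi_{ij}u_ie_j^\top.$$

Then $\beta^2=n\Psi/(8h)\le\sigma^2$ and $\|L\Pi\|_F^2\le\varepsilon^2/4$.

If $m\ge2d$, put $a^2=nd/(2h)$ and take

$$X^*=\sum_{j\le h}\Big(a\,u_j+\beta\sum_{h<i\le m}\xi_{ij}u_i\Big)e_j^\top.$$

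Since $h(m-h)\ge rm/8$, we again have $\beta\le\sigma$. All nonzero singular values of $X^*$ are at least $a$, so

$$\|L\Pi\|_F^2\le\frac{\|LX^*\|_F^2}{a^2}\le\frac{\varepsilon^2}4+\frac{h\gamma_m^2\Psi}4\le\frac{\varepsilon^2}2.$$

In both cases $\|X^*\|_F^2\le nd$, so $X^*\in\mathcal X$ by Lemma A.1.

In the basis $u_ie_j^\top$, each sign is observed through its own independent Gaussian coordinate. Any estimator gets that sign wrong with probability at least $\Phi(-\beta/\sigma)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. A wrong sign costs at least $\beta^2$. The average error under this prior is therefore at least $\Phi(-1)\Psi/8\ge\Psi/51$.

### D.2 The Upper Bound

**The estimator.** Write $X$ in the eigenbasis of $L$. Put $n_{-1}=0$ and $n_j=2^jd$ for $j\ge0$. Band $j$ consists of the rows $i\le n$ with $n_{j-1}<i\le n_j$. Apply $\operatorname{soft}_{t_j}$ to band $j$, where

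$$\operatorname{soft}_t(Y)=Y-\operatorname{clip}_t(Y),\qquad t_j=3\sigma\sqrt{n_j}.$$

**A thresholding inequality.** For matrices $Z,Z',N$ of the same size,

$$\|\operatorname{soft}_t(Z+N)-Z\|_F\le2\|Z-Z'\|_F+\|\operatorname{soft}_t(N)\|_F+t\sqrt{8\operatorname{rank}Z'}.\tag{21}$$

To prove this, put $Y=\operatorname{soft}_t(Z'+\operatorname{clip}_t(N))$. Weyl's inequality gives $\operatorname{rank}Y\le\operatorname{rank}Z'$, and we have $\|Y-Z'\|\le2t$. Hence $\|Y-Z'\|_F\le t\sqrt{8\operatorname{rank}Z'}$.

The map $\operatorname{soft}_t$ is the proximal map of $t\|\cdot\|_1$, so it is 1-Lipschitz. This gives $\|\operatorname{soft}_t(Z+N)-Y\|_F\le\|Z-Z'\|_F+\|\operatorname{soft}_t(N)\|_F$. The triangle inequality proves (21).

By (G1), the noise $\eta_j$ in band $j$ satisfies

$$\mathbb E\|\operatorname{soft}_{t_j}(\eta_j)\|_F^2\le d\,\mathbb E(\|\eta_j\|-t_j)_+^2\le2d\sigma^2e^{-n_j/2}.$$

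Square (21) and sum over the bands. For any fixed matrix $X'$ with bands $X'_j$, the expected squared Frobenius error is at most an absolute constant times

$$\|X^*-X'\|_F^2+\sigma^2\sum_jn_j\operatorname{rank}X'_j+\sigma^2d.\tag{22}$$

The pair $(1,1)$ in (8) gives $\sigma^2d\le nd\Psi$. If $\Psi=1$ or $X^*=0$, the choice $X'=0$ finishes the proof. Assume that neither holds.

**Approximating $X^*$.** Take a singular value decomposition $X^*=\sum_{k\le\ell}s_kx_kw_k^\top$ with all $s_k>0$. By Lemma A.1 and Ky Fan's principle,

$$\sum_{i\le\ell}\gamma_i^2\le\sum_{k\le\ell}\|Lx_k\|^2\le\varepsilon^2.$$

Let $r_*$ be the largest $r$ allowed in (8). The last display shows that $\lceil\ell/2\rceil$ is allowed, so $\ell\le2r_*$.

Let $b_k\ge1$ be the number of indices $i$ with $\gamma_i^2<\varepsilon^2s_k^2/(nd\Psi)$. Obtain $X'$ by projecting each $x_k$ onto $u_1,\dots,u_{b_k}$. Then

$$\|X^*-X'\|_F^2\le\frac{nd\Psi}{\varepsilon^2}\sum_k\|Lx_k\|^2\le nd\Psi.$$

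Put $r_k=\min\{r_*,\lfloor nd/s_k^2\rfloor\}\ge1$. At the pair $(r_k,b_k)$, the first and third entries of the minimum in (8) exceed $\Psi$. The second entry must therefore be at most $\Psi$. Consequently,

$$\sigma^2\sum_k\max\{b_k,d\}\le nd\Psi\sum_k\frac1{r_k}\le nd\Psi\left(\frac{\ell}{r_*}+\frac{2\sum_ks_k^2}{nd}\right)\le4nd\Psi.$$

Finally, $\operatorname{rank}X'_j\le\#\{k:b_k>n_{j-1}\}$. Summing a geometric series gives

$$\sum_jn_j\operatorname{rank}X'_j\le4\sum_k\max\{b_k,d\}.$$

Hence (22) is at most $18nd\Psi$.

### D.3 Linear Estimators

Let $\sin\theta=\varepsilon/3$. Draw $i\in\{2,\dots,n\}$, $j\in\{1,\dots,d\}$ and two signs $\xi,\xi'$ independently and uniformly. Set

$$X^*=\sqrt{nd}\,(\xi\cos\theta\,u_1+\xi'\sin\theta\,u_i)\,e_j^\top.$$

Since $\|L\Pi\|_F^2\le4\varepsilon^2/9$, this matrix lies in $\mathcal X$.

Its coordinates in the eigenbasis are centered and uncorrelated. Those outside the first row, which are at least half of all coordinates, have variance $s^2\ge\varepsilon^2/9$. The best linear predictor of each such coordinate from all of $X$ has mean squared error $s^2\sigma^2/(s^2+\sigma^2)\ge\omega^2/18$. The average error is therefore at least $\omega^2/36$. ∎

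## E Proof of Theorem 4

**Convergence.** The map $\operatorname{clip}_\kappa$ is the Frobenius projection onto a convex set, and $\|\mathcal A\|\le1$. So the recursion (10) is a contraction with ratio $\lambda/(1+\lambda)$. Let $F$ be its fixed point, and put $Y=(X+\lambda\mathcal AF)/(1+\lambda)$.

Let $s_k$ and $w_k$ be the singular values and right singular vectors of $Y$, and define

$$M=\frac{1+\lambda}{\lambda\kappa}\sum_k(s_k-\kappa)_+\,w_kw_k^\top.$$

Since $F=\operatorname{clip}_\kappa(Y)$, we have

$$\lambda FM=(1+\lambda)(Y-F)=X-F-\lambda LF,$$

which is (3). The matrix $M$ is supported on the top eigenspace of $F^\top F$, so it maximizes (11) for $p=1$ and $\rho=\operatorname{tr}M$. Hence $F$ solves $\mathrm{AGSD}_1$.

We always have $\|F\|\le\kappa=\delta_1\|X\|_F$, with equality unless $M=0$. By Lemma 2, the radius is calibrated. The finite-depth bound follows from the contraction, $\|L\|\le2$ and $\|F\|_F\le\|X\|_F$.

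**Optimality.** The $O_K(\Psi)$ bound follows from the proof of Corollary 1 with $p=1$.

Now suppose only that $d\gamma_d^2\le\varepsilon^2$, so that every $r\le d$ is allowed in (8). Take $\lambda^2=2d\Psi/\varepsilon^2$. The last term of (7) is then $80\Psi$, and the pair $(d,d)$ gives $\sigma^2d/n\le\Psi$. It remains to bound $\sigma^2\tau(\lambda)/n$. This quantity is at most 1, so we may assume $\Psi<1$.

Let $N_j=\#\{i:\gamma_i\le2^j/\lambda\}$. Then

$$\tau(\lambda)\le4\sum_{j\ge0}4^{-j}N_j.$$

For $4^j\le d$, use the pair $(\lfloor d/4^j\rfloor,N_j)$ in (8). Its third entry is at least $2\Psi$, so its second entry is at most $\Psi$. This gives $4^{-j}\sigma^2N_j/n\le2\Psi$.

For the remaining indices, $N_j\le n$ gives $\sum_{4^j>d}4^{-j}\sigma^2N_j/n\le4\sigma^2/(3d)$. This is $O(\Psi)$ by (9), because $\varepsilon\ge\sigma/\sqrt d$. Summing over $j$ gives $\sigma^2\tau(\lambda)/n=O(\Psi\log d)$. ∎
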